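# On the faces of the set of storage functions of a passive or non-expansive system

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quadratic storage functions of a passive linear system form a convex set whose least element is the available energy. Hughes characterised this element without assuming controllability or observability. We show that the rest of the set can contain, as a face, any compact set defined by a linear matrix inequality (LMI). Let $\nu$ be the rank of the difference between the required and available energies of a minimal realization. Any given compact LMI set is affinely isomorphic to a face for *every* passive system whose $\nu$ is large enough relative to its number of ports. For observable one-ports with $\delta$ uncontrollable modes, we find the threshold. In each fixed dimension, and up to an additive constant, all compact sets with an LMI of size below $\min(\nu,\sqrt{2(\nu+\delta)})$ occur, and none that needs a larger LMI does. The same results hold for non-expansive systems.

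## I. Introduction

The solutions of the LMI in the positive-real lemma are the quadratic energy functions consistent with a given passive system. For a minimal system they lie between two extreme solutions, the available energy and the required energy [2], [3]. The bounded-real lemma plays the same role for non-expansive systems.

In [1], Hughes removed the assumptions of controllability and observability. He determined when the solution set is non-empty and when it is bounded, and he obtained its least element from a Riccati equation or a spectral factorization. He also showed that uncontrollable modes, although absent from the transfer function, affect both the energy that can be extracted and the solution set.

This paper asks how much further such a description can be taken. The least element minimises every linear cost with a positive definite weight. The minimisers of other linear costs form the other faces of the solution set, so one might hope for a short list of possible faces. We prove that no list shorter than that of all compact LMI sets will do. This complexity is present in every one-port with enough spectral zeros off the imaginary axis, including ordinary RC circuits. For observable one-ports we also determine, up to an additive constant in each dimension, how large an LMI a bounded face can need. The answer involves the uncontrollable modes: with the transfer function fixed, they can raise this size from about $\sqrt{2\nu}$ to about $\nu$, and no further.

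Section II fixes notation. Section III states the main results (Theorems 5 and 7) and compares them with earlier work. The upper bounds are proved in Section IV and the faces are constructed in Section V. Section VI treats non-expansive systems. Two lemmas are proved in Appendices A and B.

## II. Notation and preliminaries

We write $\mathbb C_-$ and $\mathbb C_+$ for the open left and right half-planes, and $\mathbb R_s^{r\times r}$ for the real symmetric matrices. A polynomial or matrix is *Hurwitz* if its roots or eigenvalues lie in $\mathbb C_-$. A matrix is *cyclic* if each eigenvalue has geometric multiplicity one. The polynomials of degree at most $j$ are denoted $\mathbb R[\xi]_{\le j}$. For a rational matrix, $H^\star(\xi):=H(-\xi)^T$. When coefficients are complex, $\star$ does not conjugate them.

We consider systems
$$\tfrac{dx}{dt}=Ax+Bu,\qquad y=Cx+Du, \tag{1}$$
with $d$ states, $n$ inputs and transfer function $H(\xi):=D+C(\xi I-A)^{-1}B$.

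**Definition 1 (Size).** An $\ell$-dimensional convex set $K$ is a *spectrahedron* if it is affinely isomorphic to
$$\{\theta\in\mathbb R^\ell \mid G_0+\theta_1G_1+\dots+\theta_\ell G_\ell\ge0\}$$
for some $G_j\in\mathbb R_s^{k\times k}$. The least such $k$ is the *size* of $K$. We say that $K$ *occurs in* a convex set if it is affinely isomorphic to a face of that set. Throughout, $\ell\ge1$.

A disc has size 2. A convex $k$-gon has size $k$: it has a diagonal representation of that size, and the determinant of a smallest representation is a non-zero polynomial vanishing on $k$ lines.

**Lemma 2 ([8]; see also [10, Section 2]).** Let $\mathcal A$ be an affine space of quadratic forms on a finite-dimensional real space, and let $\mathcal D$ be the set of its non-negative members. For a linearly independent list $\mathbf e=(e_1,\dots,e_r)$ of linear functionals, let
$$\mathcal A(\mathbf e):=\Big\{G\in\mathbb R_s^{r\times r}\;\Big|\;\sum G_{ij}e_ie_j\in\mathcal A\Big\},\qquad F(\mathbf e):=\Big\{\sum G_{ij}e_ie_j\;\Big|\;0\le G\in\mathcal A(\mathbf e)\Big\}.$$
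Then $F(\mathbf e)$ is a face of $\mathcal D$. Every non-empty face arises from a list for which $\mathcal A(\mathbf e)$ contains a positive definite matrix. For such a list, $\dim F(\mathbf e)=\dim\mathcal A(\mathbf e)$, and the relative interior of $F(\mathbf e)$ corresponds to $G>0$.

## III. Passive systems

Let (1) have $n$ outputs, and define
$$\Omega(X):=\begin{bmatrix}-A^TX-XA& C^T-XB\\ C-B^TX& D+D^T\end{bmatrix},\qquad \mathcal X:=\{X\in\mathbb R_s^{d\times d}\mid X\ge0,\ \Omega(X)\ge0\}.$$
The *available energy* of a state is the supremum of $-\int_0^{t_1}u^Ty\,dt$ over all $t_1\ge0$ and all trajectories starting there. The system is *passive* if this is always finite. We use the following facts.

**Lemma 3 ([1, Lemma 7, Theorems 10 and 13, Remarks 4 and 9]).** Let (1) be passive with $(C,A)$ observable.

1. The pair $(A,B)$ is stabilizable, and $A$ has no eigenvalue in $\mathbb C_+$.
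2. The available energy is $\frac12x^TX_-x$, where $0<X_-\in\mathcal X$. Every symmetric $X$ with $\Omega(X)\ge0$ satisfies $X\ge X_-$.
3. There are real $L,W$ with $\Omega(X_-)=[L\ \ W]^T[L\ \ W]$ such that $Z(\xi):=W+L(\xi I-A)^{-1}B$ satisfies $Z^\star Z=H+H^\star$ and has full row rank, denoted $p$, throughout $\mathbb C_+$.
4. If $(A,B)$ is controllable, then $\mathcal X$ has a greatest element $X_+$, which gives the required energy.

**Definition 4.** For a passive system, $\nu$ is the rank of $X_+-X_-$ for a minimal realization of $H$. If $(C,A)$ is observable, then $\delta$ is the codimension of the controllable subspace of $(A,B)$.

Thus $\nu$ depends only on $H$. If $n=1$ and $H=P/Q$, with $P,Q$ coprime and $H+H^\star\ne0$, then $\nu$ is the number of roots of $PQ^\star+QP^\star$ in $\mathbb C_-$ (Lemma 9). These roots are the spectral zeros mentioned in Section I.

**Theorem 5.** Let (1) be passive, with $n=1$ and $(C,A)$ observable. Let $\kappa_\ell$ be the largest integer $r$ such that
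$$r\le\nu+1\qquad\text{and}\qquad\binom{r+1}2\le\nu+\delta+\ell+1. \tag{2}$$

1. Every bounded $\ell$-dimensional face of $\mathcal X$ is a spectrahedron of size at most $\kappa_\ell$.
2. If $\nu>\binom{\ell+1}2$, then every compact $\ell$-dimensional spectrahedron of size at most $\kappa_\ell-\ell-2$ occurs in $\mathcal X$.

For fixed $\ell$, we have $\kappa_\ell=\min(\nu,\sqrt{2(\nu+\delta)})+O(1)$. No genericity is assumed, and $D$ may vanish. Taking $\ell=2$, and noting that $\kappa_2-4\ge3$ forces $\nu\ge6$, gives the following.

**Corollary 6.** For an observable passive one-port, every convex polygon with at most $\kappa_2-4$ sides occurs in $\mathcal X$. No polygon with more than $\kappa_2$ sides does.

The next theorem allows any number of ports.

**Theorem 7.** Let (1) be passive, and let $K$ be a compact spectrahedron of dimension $\ell$ and size $k$.

1. If $(C,A)$ is observable and $K$ occurs in $\mathcal X$, then $k\le\nu+n$ and $\binom{k+1}2\le n(\nu+\delta)+\binom{n+1}2+\ell$.
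2. If $\nu\ge n\binom{k+\ell+4}2$, then $K$ occurs in $\mathcal X$. Here neither controllability nor observability is required.

We now compare these theorems with the literature. The order structure and parametrization of solutions to Riccati inequalities are studied in [3]–[5], their extreme points in [6], and their relation to zeros of spectral factors in [7]. The reduction in Lemma 9 is of the kind used in those papers. The dimension count behind our upper bounds is Pataki's [9], and Lemma 10 adapts the calculus of quadratic differential forms [12].

The closest results that we know of concern Gram spectrahedra of binary forms. The Hermitian version of these sets is the complex counterpart of $\mathcal X$ for a controllable one-port. Scheiderer [10] found the ranks of the extreme points for a general positive form. Mayer [11] proved that, in the Hermitian case, a general positive form of degree $2\nu$ has an $\ell$-simplex as a face when $\nu\ge\binom{\ell+1}2$, and that this inequality is necessary.

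Theorem 5 replaces simplices by all compact spectrahedra, replaces general data by all data, and includes uncontrollable systems. Our proof borrows Mayer's device of reflecting successive blocks of $1,\dots,\ell$ roots. As in both papers, it also separates a new polynomial from earlier ones at their common zeros. The new steps are a perturbation that cuts an arbitrary spectrahedron out of a simplex, and the use of uncontrollable modes in place of common zeros.

As an example, consider $H(\xi)=1+\sum_{i=1}^{q}1/(\xi+i)$, the impedance of a resistor in series with $q$ parallel RC cells. Here $PQ^\star+QP^\star$ has degree $2q$ and no imaginary roots, so $\nu=q$. By Theorem 5, a minimal realization has a face bounded by an ellipse whenever $q\ge18$.

Now take $q=100$. A minimal realization has $\kappa_2=13$, so all polygons with at most 9 sides occur, and none with 14 or more. Next, multiply $P$ and $Q$ by any Hurwitz polynomial of degree 5048, and take an observable realization of the resulting differential equation. This system is passive by [1, Theorem 10], and its impedance is unchanged. But now $\kappa_2=101$, so all polygons with at most 97 sides occur. No number of further uncontrollable modes produces a polygon with 102 sides.

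**Remark 8.** The hypothesis in part 2 of Theorem 7 must grow at least linearly with $n$. If $-A=B=C=D=I_n$, then $\Omega(X)\ge0$ is equivalent to $(I-X)^2\le4X$. Hence $\mathcal X$ is the matrix interval between $(3-2\sqrt2)I$ and $(3+2\sqrt2)I$, and $\nu=n$. The faces of this interval have dimensions $\binom{j+1}2$, so no two-dimensional set occurs. △

## IV. Passive systems and their dissipation rates

In this section we prove part 1 of Theorems 5 and 7. We first remove the directions in which all storage functions agree. The proof of the next lemma is in Appendix A.

**Lemma 9.** Let (1) be passive with $(C,A)$ observable, and let $N:=\nu+\delta$. There exist a Hurwitz $A_0\in\mathbb R^{N\times N}$, a $B_0\in\mathbb R^{N\times p}$ and a $T\in\mathbb R^{N\times d}$ of full row rank such that $\mathcal X$ consists of the matrices $X_-+T^TYT$, with $Y\in\mathbb R_s^{N\times N}$, for which
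$$z^Tz-2\hat x^TY(A_0\hat x+B_0z)\ge0\quad\text{for all }(\hat x,z)\in\mathbb R^{N+p}. \tag{3}$$
The controllable subspace $\mathcal C_0$ of $(A_0,B_0)$ has dimension $\nu$. If $n=p=1$, then $A_0$ is cyclic, and $\nu$ is the number of roots of $PQ^\star+QP^\star$ in $\mathbb C_-$.

The following notation applies to any system $\frac{d\hat x}{dt}=A_0\hat x+B_0z$ with $A_0$ Hurwitz. Let $\mathcal V$ be the space of linear functionals of $(\hat x,z)$. Call the forms $2\hat x^TY(A_0\hat x+B_0z)$, with $Y$ symmetric, *derivatives*. Let $\mathcal W$ be the space of quadratic forms modulo derivatives. For $e,e'\in\mathcal V$, let $e\circ e'\in\mathcal W$ be the class of $ee'$, and let $\phi:=\sum_{i=1}^pz_i\circ z_i$.

Since $A_0$ is Hurwitz, the map $Y\mapsto A_0^TY+YA_0$ is bijective. This has three consequences.

- **(P1)** $\dim\mathcal W=\binom{N+p+1}2-\binom{N+1}2=pN+\binom{p+1}2$.
- **(P2)** In the setting of Lemma 9, $\mathcal X$ is affinely isomorphic to the set $\mathcal D$ of non-negative forms of class $\phi$.
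- **(P3)** The map $(h_1,\dots,h_p)\mapsto\sum z_i\circ h_i$ takes $\mathcal V^p$ onto $\mathcal W$. Indeed, after a derivative is subtracted, any form vanishes on $z=0$.

For a list $\mathbf e$ in $\mathcal V$ and a symmetric $G$, write $\mathbf e[G]:=\sum G_{ij}\,e_i\circ e_j$. Call $G$ a *relation* if $\mathbf e[G]=0$, and let $\operatorname{Rel}(\mathbf e)$ be the space of relations. Its dimension cannot increase under small perturbations of $\mathbf e$. In Lemma 2, we now have $\mathcal A(\mathbf e)=\{G\mid\mathbf e[G]=\phi\}$.

*Proof of part 1 of Theorems 5 and 7.* Write a bounded $\ell$-dimensional face of $\mathcal D$ as $F(\mathbf e)$, where $\mathbf e$ has length $r$ and $\mathcal A(\mathbf e)$ contains a positive definite matrix. The face has size at most $r$, and $\dim\operatorname{Rel}(\mathbf e)=\ell$. By (P1),
$$\binom{r+1}2\le p(\nu+\delta)+\binom{p+1}2+\ell.$$

Next, the functionals of $\hat x$ that vanish on $\mathcal C_0$ form a $\delta$-dimensional subspace of $\mathcal V$. The square of each is a derivative, by the Lyapunov equation for the stable autonomous system on $\mathbb R^N/\mathcal C_0$. If $r>\nu+p$, then the span of $\mathbf e$ contains such a functional $a\ne0$, because $\dim\mathcal V=\nu+\delta+p$. Adding any positive multiple of $a^2$ then preserves $F(\mathbf e)$, which contradicts boundedness. So $r\le\nu+p$. Both statements follow since $p\le n$. ∎

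## V. Construction of the faces

Let $p=1$, so that $\dim\mathcal V=\dim\mathcal W=N+1$. Call $e\in\mathcal V$ *regular* if $h\mapsto e\circ h$ is bijective. By (P3), $z$ is regular. We first give $\circ$ an explicit form.

**Lemma 10.** Let $p=1$, let $A_0$ be Hurwitz and cyclic, and let $\nu=\dim\mathcal C_0\ge1$. Let $w$ and $\chi$ be the characteristic polynomials of $A_0$ on $\mathcal C_0$ and on $\mathbb R^N/\mathcal C_0$. Then we may identify
$$\mathcal V=\mathbb R[\xi]_{\le\nu}\oplus\mathbb R[\xi]/(\chi),\qquad \mathcal W=\{f\in\mathbb R[\xi]_{\le2\nu}\mid f=f^\star\}\oplus\mathbb R[\xi]/(\chi)$$
in such a way that $z=(w,1)$ and
$$(f,a)\circ(g,b)=(f^\star g+g^\star f,\ f^\star b+g^\star a). \tag{4}$$
If $\deg f=\nu$ and $f^\star$ is coprime to $f\chi$, then $(f,a)$ is regular.

*Proof.* Consider the system
$$w(\tfrac d{dt})\zeta+\eta=z,\qquad\chi(\tfrac d{dt})\eta=0,$$
with input $z$ and state $(\zeta,\dots,\zeta^{(\nu-1)},\eta,\dots,\eta^{(\delta-1)})$. It is observable from the scalar $\zeta$, so its state matrix is cyclic. As for $(A_0,B_0)$, the characteristic polynomial is $w\chi$ and the input vector has minimal polynomial $w$.

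Each of the two state spaces is therefore the module $\mathbb R[\xi]/(w\chi)$, with input vector $c\chi$ for some $c$ coprime to $w$. Only $c$ modulo $w$ matters, so by the Chinese remainder theorem we may take $c$ coprime to $w\chi$. Multiplication by $c$ is then a module automorphism. Hence the two systems are similar.

Identify $(f,a)$ with $f(\frac d{dt})\zeta+a(\frac d{dt})\eta$, so that $z=(w,1)$. The functionals of the state are those with $\deg f<\nu$, and differentiation multiplies them by $\xi$. The right side of (4) is symmetric and bilinear, so it defines a linear map on quadratic forms. This map annihilates the product of $(f,a)$ and $(\xi f,\xi a)$, and hence every derivative.

Let $f$ be as in the last assertion, and suppose the right side of (4) vanishes. Then $f$ divides $g$, so $g=\gamma f$ for a constant $\gamma$. The first component gives $\gamma=0$, and the second then gives $b=0$. By dimension, $(g,b)$ is mapped bijectively onto the stated space $\mathcal W$. This applies to $(w,1)$, so the linear map on forms is onto. By (P1), its kernel consists exactly of the derivatives. ∎

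The next lemma is proved in Appendix B.

**Lemma 11.** In the setting of Lemma 10, let $k\ge0$ and $\nu>\binom{\ell+1}2$, and let $r:=k+\ell+2$ satisfy (2). Then there is a linearly independent list $(v_0,\dots,v_\ell,g_1,\dots,g_k,z)$ in $\mathcal V$ such that

1. $v_j\circ v_j=v_0\circ v_0$ for every $j$;
2. every $v_j$ is regular; and
3. the space of relations has dimension at most $\ell$.

So the only relations are those forced by condition 1. One such list serves for all spectrahedra of dimension $\ell$ and size $k$.

**Lemma 12.** Under the hypotheses of Lemma 11, let $K$ be a compact spectrahedron of dimension $\ell$ and size $k$. Then $K$ is affinely isomorphic to $F(\mathbf e)$ for some linearly independent list $\mathbf e$ of length $r$.

*Proof.* Since $K$ is bounded, an affine isomorphism places it inside the standard simplex. So we may assume that
$$K=\Big\{\theta\in\mathbb R^{\ell+1}\;\Big|\;\sum_{j=0}^\ell\theta_j=1,\ \sum_{j=0}^\ell\theta_jG_j\ge0\Big\},\qquad G_j\in\mathbb R_s^{k\times k},$$
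and that every $\theta\in K$ has non-negative entries.

Take the list in Lemma 11, and let $\mathbf g:=(g_1,\dots,g_k)$. The map $h\mapsto h\circ h$ has an invertible derivative at each regular element. By the inverse function theorem, for small $\epsilon>0$ there are $z'$ and $v_j'$, tending to $z$ and $v_j$ as $\epsilon\to0$, with
$$z'\circ z'=\phi-\epsilon\,v_0\circ v_0,\qquad v_j'\circ v_j'=v_0\circ v_0-\epsilon\,\mathbf g[G_j].$$
Fix $\epsilon$ so small that $\mathbf e:=(v_0',\dots,v_\ell',g_1,\dots,g_k,z')$ is linearly independent and $\dim\operatorname{Rel}(\mathbf e)\le\ell$. Whenever $\sum\theta_j=1$, the matrix
$$G(\theta):=\operatorname{diag}\Big(\epsilon\theta_0,\ \dots,\ \epsilon\theta_\ell,\ \epsilon^2\sum_j\theta_jG_j,\ 1\Big)$$
satisfies $\mathbf e[G(\theta)]=\phi$. These matrices form an $\ell$-dimensional affine space, so they exhaust $\mathcal A(\mathbf e)$. Finally, $G(\theta)\ge0$ if and only if $\theta\in K$. ∎

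*Proof of part 2 of Theorem 5.* Since $\nu>0$, Lemma 9 gives $p=1$ and a cyclic $A_0$. If $K$ has size $k\le\kappa_\ell-\ell-2$, then $r=k+\ell+2$ satisfies (2). Apply Lemma 12, Lemma 2 and (P2). ∎

**Remark 13.** The margin $\ell+2$ in Theorem 5 cannot in general be reduced to zero, however large the system. Suppose $j:=\kappa_4-2\ge3$. Let $K$ be the product of the disc $|\alpha|\le1$ and a $j$-gon $\{\beta\mid1+\lambda_i(\beta)\ge0,\ i=1,\dots,j\}$, with the $\lambda_i$ linear. Then $K$ has dimension 4 and size at most $\kappa_4$, but it does not occur.

To see this, suppose that it does. By Section IV, it is given by a list of length $r\le j+2$. After a change of basis, $\mathcal A(\mathbf e)$ consists of matrices $I+G'(\alpha)+G''(\beta)$, with $G'$ and $G''$ linear. The determinant vanishes on the boundary of $K$, so $r=j+2$ and
$$\det\big(tI+G'(\alpha)+\tau G''(\beta)\big)=(t^2-|\alpha|^2)\prod_i\big(t+\tau\lambda_i(\beta)\big).$$
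Fix $\beta$ with all $\lambda_i(\beta)\ne0$, so that $U:=\ker G''(\beta)$ is a plane. The coefficient of $\tau^j$ shows that the compression of $G'(\alpha)$ to $U$ has eigenvalues $\pm|\alpha|$. It therefore has the same Frobenius norm as $G'(\alpha)$, so $G'(\alpha)$ is supported on $U$.

Thus every traceless symmetric matrix on $U$ is a relation. Hence the span of $\mathbf e$ contains independent elements $(f,a)$ and $(g,b)$ with $f^\star f=g^\star g$ and $f^\star g=-g^\star f$. These equations give $f^\star(f^2+g^2)=0$, so $f=0$. But then $(f,a)\circ(f,a)=0$, and the face is unbounded.

We do not determine the best margin. Also, the two parts of Theorem 5 are far apart when $\ell$ is large compared with the size. △

To finish this section, we transplant a face from a one-port into a general system.

*Proof of part 2 of Theorem 7.* **Case (i): $(C,A)$ observable.** Let $r:=k+\ell+2$ and $\nu_1:=\binom{r+1}2-\ell-1$. Then $\nu_1>\binom{\ell+1}2$ and $r\le\nu_1+1$, so Lemma 12 applies to an auxiliary controllable single-input pair with $w=(\xi+1)^{\nu_1}$ and $\chi=1$. It gives a column $f$ of linearly independent polynomials $f_1,\dots,f_r\in\mathbb R[\xi]_{\le\nu_1}$ and a symmetric matrix $\bar G$ such that $K$ is affinely isomorphic to
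$$\{G\ge0\mid G-\bar G\in\mathcal L\},\qquad\mathcal L:=\{G\in\mathbb R_s^{r\times r}\mid f^\star Gf=0\}.$$

Now let $(A_0,B_0)$ be the pair in Lemma 9 for the given system. Put $q:=\nu_1+r+1=\binom{r+2}2-\ell-1$, so that $p(q-1)<\nu$. The columns of $B_0,\dots,A_0^{q-2}B_0$ then span a proper subspace of $\mathcal C_0$, and this subspace cannot contain all columns of $A_0^{q-1}B_0$. So there is a row $c$ with $cA_0^iB_0=0$ for $i\le q-2$ and $cA_0^{q-1}B_0\ne0$.

Let $\zeta:=c\hat x$. Then $\zeta,\dots,\zeta^{(q-1)}$ are functionals of the state, and $\zeta^{(q)}\in\mathcal V$. The transfer function from $z$ to $\zeta$ is the row $h:=c(\xi I-A_0)^{-1}B_0\ne0$.

Choose $\beta_1,\dots,\beta_r>0$ such that each $h(-\beta_i)$ is finite and non-zero, and the vectors $f(-\beta_i)$ form a basis of $\mathbb R^r$. Let
$$m:=\xi\prod_{i=1}^r(\xi-\beta_i),\qquad e_i:=(mf_i)(\tfrac d{dt})\zeta,\qquad\mathbf e:=(e_1,\dots,e_r,z_1,\dots,z_p).$$
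The transfer function from $z$ to $\mathbf e$ is $\operatorname{col}(mfh,\ I)$. Since $m(0)=0$, the list is linearly independent. We claim that
$$\operatorname{Rel}(\mathbf e)=\{\operatorname{diag}(G,0)\mid G\in\mathcal L\}. \tag{5}$$

If $G\in\mathcal L$, then $\sum G_{ij}(mf_i)(\xi_1)(mf_j)(\xi_2)$ is divisible by $\xi_1+\xi_2$. The quotient is symmetric and has degree less than $q$ in each variable. So $\sum G_{ij}e_ie_j$ is the time derivative of a quadratic form in $\zeta,\dots,\zeta^{(q-1)}$, and $\operatorname{diag}(G,0)$ is a relation.

Conversely, pairing the transfer functions at $-\xi$ and $\xi$ annihilates derivatives. Hence a relation $\left[\begin{smallmatrix}G&E^T\\E&J\end{smallmatrix}\right]$ satisfies
$$m^\star m\,(f^\star Gf)\,h^\star h+m\,Efh+m^\star h^\star f^\star E^T+J=0.$$
At $\xi=0$ this gives $J=0$. At $\xi=-\beta_i$ we have $m^\star=0$ and $m\ne0$, while $h^\star$ is finite because $A_0$ is Hurwitz. So $Ef(-\beta_i)=0$ for all $i$, whence $E=0$. Then $G\in\mathcal L$, which proves (5).

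By (P3) and the implicit function theorem, for small $\epsilon>0$ there are $z_i'$, tending to $z_i$ as $\epsilon\to0$, with
$$\sum z_i'\circ z_i'=\phi-\epsilon\sum\bar G_{ij}\,e_i\circ e_j.$$
Replace the $z_i$ by the $z_i'$ to obtain a list $\mathbf e'$. It retains the relations in (5). For small $\epsilon$, it is linearly independent and has no other relations. Thus $\mathcal A(\mathbf e')=\{\operatorname{diag}(\epsilon G,I)\mid G-\bar G\in\mathcal L\}$, and $F(\mathbf e')$ is affinely isomorphic to $K$.

**Case (ii): $(C,A)$ not observable.** All members of $\mathcal X$ are non-negative definite, so those that vanish on the unobservable subspace form a face. In observer staircase coordinates, they are the matrices $\operatorname{diag}(\hat X,0)$ with $\hat X$ in the solution set for the observable part. That part has the same $\nu$. Since a face of a face is a face, case (i) applies. ∎

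## VI. Non-expansive systems

Now let (1) have any number of outputs. It is *non-expansive* if $\int_0^{t_1}(y^Ty-u^Tu)\,dt$ is bounded above from each initial state. Replace $\Omega$ in the definition of $\mathcal X$ by
$$\Lambda(X):=\begin{bmatrix}-A^TX-XA-C^TC&-C^TD-XB\\-D^TC-B^TX&I-D^TD\end{bmatrix},$$
and define $\nu$ and $\delta$ as in Definition 4.

**Theorem 14.** Theorem 7 holds for non-expansive systems with $n$ inputs. Theorem 5 and Corollary 6 hold for observable non-expansive systems with one input and one output. In the latter case, if $H^\star H\ne1$, then $\nu$ is the number of roots of $QQ^\star-PP^\star$ in $\mathbb C_-$.

*Proof.* By [1, Theorems 20 and 23], parts 1–3 of Lemma 3 hold for $\Lambda$, with available storage $x^TX_-x$ and with $Z^\star Z=I-H^\star H$. Part 4 is classical [3]. The proof of Lemma 9 refers to the supply rate only in its last step, where the changes are indicated. The later arguments for observable systems use only Lemma 9, and the passage to the observable part is unchanged. ∎

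## Appendix A. Reduction of the linear matrix inequality

*Proof of Lemma 9.* Put $z:=Lx+Wu$. The quadratic form of $\Omega(X_-+Y')$ is
$$z^Tz-2x^TY'(Ax+Bu). \tag{6}$$
Call $(T,A_0,B_0)$ a *reduction* if $T$ has full row rank, $A_0$ is Hurwitz, and
$$T(Ax+Bu)=A_0Tx+B_0z\quad\text{for all }(x,u). \tag{7}$$

**Step 1: the parametrization.** Choose $X_-+Y'\in\mathcal X$ with $Y'$ of the greatest possible rank, denoted $N$ for now. Choose $T$ of full row rank with $\ker T=\ker Y'$. Since $\mathcal X$ is convex with least element $X_-$, every $X-X_-$ with $X\in\mathcal X$ vanishes on $\ker T$. So it equals $T^TYT$ for a unique symmetric $Y$.

If $Tx=0$ and $z=0$, then the non-negative form (6) vanishes. So $(x,u)$ lies in the kernel of its matrix, which gives $Y'(Ax+Bu)=0$. Hence (7) holds for some $A_0$ and $B_0$, and therefore
$$T(\xi I-A)^{-1}B=(\xi I-A_0)^{-1}B_0Z(\xi). \tag{8}$$

Suppose that rows $\alpha,\beta$ satisfy $\alpha Tx+\beta z=0$ identically. By (8) and the full row rank of $Z$, we have $\alpha(\xi I-A_0)^{-1}B_0+\beta=0$. So $\beta=0$, and then $\alpha T=0$ gives $\alpha=0$. Thus $(x,u)\mapsto(Tx,z)$ is onto, and (6)–(7) give the description (3).

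Some $Y>0$ satisfies (3), and a Schur complement gives
$$A_0Y^{-1}+Y^{-1}A_0^T+B_0B_0^T\le0. \tag{9}$$
If $\alpha A_0=\lambda\alpha$ with $\alpha\ne0$ and $\Re\lambda\ge0$, then (9) gives $\alpha B_0=0$. By (7), $\alpha T[\lambda I-A\ \ B]=0$, contrary to stabilizability. So $A_0$ is Hurwitz.

**Step 2: maximality.** Let $(T',A_0',B_0')$ be any reduction. The corresponding inequality (9) has a solution $Y>0$, and then $X_-+T'^TYT'\in\mathcal X$. Hence $\ker T\subseteq\ker T'$. In particular, $N$ is the largest number of rows in a reduction.

Let $\mathcal C$ be the controllable subspace of $(A,B)$. By stabilizability, the quotient map by $\mathcal C$ gives a reduction with $B_0'=0$, so $\ker T\subseteq\mathcal C$. By (8), a row annihilates $T\mathcal C$ if and only if it annihilates $\mathcal C_0$. Thus $\mathcal C_0=T\mathcal C$ has dimension $N-\delta$.

**Step 3: $N=\nu+\delta$.** The restriction of (1) to $\mathcal C$ is a minimal realization of $H$. It has the same available energy on $\mathcal C$ and the same $Z$. By Steps 1 and 2, the largest number of rows in its reductions is $\nu$.

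Restricting $T$ to a map $\mathcal C\to\mathcal C_0$ gives one of these reductions, so $N-\delta\le\nu$. Conversely, appending the $\delta$ uncontrollable coordinates to any of them gives a reduction of (1), with a block triangular Hurwitz state matrix. So $N\ge\nu+\delta$.

**Step 4: $n=p=1$.** With
$$S(\xi):=\begin{bmatrix}\xi I-A&-B\\L&W\end{bmatrix},$$
equation (7) reads $[T\ \ B_0]S(\xi)=(\xi I-A_0)[T\ \ 0]$. The pencil $S$ is regular, since $\det S=\det(\xi I-A)Z$. Its Weierstrass form shows that the largest number of rows in a reduction is the number of roots of $\det S$ in $\mathbb C_-$.

For a minimal realization with $Q$ monic, $\det S=QZ$ has no roots in $\mathbb C_+$, and $(QZ)^\star QZ=PQ^\star+QP^\star$. This gives the formula for $\nu$. In the non-expansive case the last polynomial is $QQ^\star-PP^\star$.

Finally, suppose that $A_0$ has two independent left eigenvectors for some $\lambda\in\mathbb C_-$. Then the square matrix $S(\lambda)$ has nullity at least two, so its kernel contains a non-zero $(x,u)$ with $y=0$. For this vector, $Ax+Bu=\lambda x$ and $z=0$. The Hermitian form of $\Omega(X_-)$ gives
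$$0=|z|^2=-2\Re(\lambda)\,\bar x^TX_-x.$$
For $\Lambda(X_-)$, the right side has the additional term $|u|^2$. In either case $x=0$. Then $Bu=0$ and $Wu=0$ with $u\ne0$, which contradicts $Z\ne0$. So $A_0$ is cyclic. ∎

## Appendix B. Lists with no unwanted relations

*Proof of Lemma 11.* Consider the family of lists $(v_0,\dots,v_\ell,g_1,\dots,g_k,z)$ defined as follows. The $g_i$ are arbitrary,
$$v_0=(Mm_1\cdots m_\ell,\ 0),\qquad\deg m_j\le j,\qquad\deg M\le\nu-\binom{\ell+1}2,$$
and $v_j$ is obtained from $v_0$ by replacing $m_j$ with $m_j^\star$.

Condition 1 holds throughout this family. By Lemma 10, condition 2 holds if $M$ and the $m_j$ have full degree, and their roots are distinct positive numbers $\gamma$ with $\chi(-\gamma)\ne0$.

Condition 2, condition 3 and linear independence are lower bounds on the ranks of matrices whose entries are real polynomials in the parameters. Finitely many non-zero real polynomials have a common real point at which none vanishes. So it suffices to find one list in the family, with *complex* parameters, that is linearly independent and satisfies condition 3. We extend (4) bilinearly to $\mathbb C$.

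**Step 1: allocation of degrees.** Let $R:=r-1$. Put $c_t:=t$ for $1\le t\le\ell$, and $c_t:=t+1$ for $\ell<t\le R$. By (2),
$$R\le\nu,\qquad\sum c_t=\binom{r+1}2-\ell-1\le\nu+\delta.$$
Define successively
$$\mu_t:=\min\Big(c_t,\ \nu-1-\sum_{i<t}\mu_i\Big)\quad(t<R),\qquad\mu_R:=\min\Big(c_R,\ \nu-\sum_{i<R}\mu_i\Big).$$
Then $\mu_t=t$ for $t\le\ell$, and $\mu_R\ge1$, and $\sum\mu_t=\min(\nu,\sum c_t)$. For $t<R$, we have $\sum_{i\le t}\mu_i=\min(\nu-1,\sum_{i\le t}c_i)\ge t$. Hence
$$t+\sum_{i>t}\mu_i\le\nu. \tag{10}$$
Also $\sum(c_t-\mu_t)\le\delta$. So there are monic complex polynomials $\chi_t$, of degrees $c_t-\mu_t$, whose product divides $\chi$.

**Step 2: the list.** We will choose polynomials $m_t$ of degree $\mu_t$ for $1\le t\le R$, and $\varphi_t\in\mathbb C[\xi]_{\le t}$ for $\ell<t<R$. Put
$$\varphi_0:=1,\qquad\varphi_t:=m_1\cdots m_{t-1}m_t^\star\quad(1\le t\le\ell),\qquad\varphi_R:=w,$$
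$$M_t:=\prod_{i>t}m_i,\qquad f_t:=\varphi_tM_t,\qquad a_t:=\begin{cases}0,&t\le\ell,\\ \prod_{i>t}\chi_i,&t>\ell.\end{cases}$$
By (10), the list $((f_t,a_t))_{t=0}^R$ belongs to the family, with $M=M_\ell$. Its last entry is $(w,1)=z$. In Step 3 we arrange that, for $1\le t\le R$,

- **(a)** $m_t$ is coprime to $\varphi_t\chi$; and
- **(b)** $f_0,\dots,f_{c_t-1}$ are linearly independent modulo $(m_t\chi_t)^\star$.

Assume these for the moment. Condition (b) with $t=R$ gives linear independence of the list. For condition 3, it suffices to show that a relation $G$ with $G_{11}=\dots=G_{\ell\ell}=0$ must vanish. Here rows are indexed from 0.

Suppose otherwise, and let $t$ index the last non-zero row of $G$. Then $t\ge1$, since $f_0^\star f_0\ne0$. With $u_j:=\sum_iG_{ij}f_i$, equation (4) gives
$$\sum_{j\le t}f_ju_j^\star=0,\qquad\sum_{j\le t}a_ju_j^\star\equiv0\pmod\chi.$$
For $j<t$, the polynomial $f_j$ is divisible by $m_tM_t$. So the first equation shows that $m_t$ divides $\varphi_tu_t^\star$. If $t>\ell$, then $\chi_ta_t$ divides both $\chi$ and every $a_j$ with $j<t$. So the second equation shows that $\chi_t$ divides $u_t^\star$. This also holds for $t\le\ell$, where $\chi_t=1$.

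By (a), it follows that $(m_t\chi_t)^\star$ divides $u_t$. But $u_t$ is a combination of $f_0,\dots,f_{c_t-1}$ whose coefficients include all non-zero entries in row $t$ of $G$. This contradicts (b).

**Step 3: choice of the polynomials.** We choose them in three groups.

*The $m_t$ with $t>\ell$.* Fix $\beta>0$ with $\chi(-\beta)\ne0$. Let $m_t:=(\xi-\beta)^{\mu_t}$ for $\ell<t<R$, and $m_R:=\xi(\xi-\beta)^{\mu_R-1}$. These are coprime to the Hurwitz polynomial $w\chi$. Put
$$\sigma_t:=(m_t\chi_t)^\star\quad(\ell<t<R),\qquad\sigma_R:=(m_R\chi_R)^\star/\xi.$$
Each $\sigma_t$ is coprime to $M_\ell$, and $\ell<\deg\sigma_t\le R$. Note that $f_j(0)=0$ for $j<R$, whereas $f_R(0)=w(0)\ne0$. So (b) holds for all $t>\ell$, provided that the first $\deg\sigma_t$ of the $f_j$ are independent modulo $\sigma_t$ for each such $t$.

*The $m_t$ with $t\le\ell$.* Consider two Zariski-open conditions on $(m_1,\dots,m_\ell)\in\prod_{t\le\ell}\mathbb C[\xi]_{\le t}$.

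The first is that $f_0,\dots,f_\ell$ are independent modulo every $\sigma_t$. It holds when $m_j=\xi-\gamma_j$ with distinct $\gamma_j>0$. Indeed, evaluation at the $\gamma_j$ then shows that the $f_j/M_\ell$ form a basis of $\mathbb C[\xi]_{\le\ell}$.

The second is that $\deg m_t=t$, and that (a) and (b) hold, for every $t\le\ell$. To satisfy it, choose $m_1,m_2,\dots$ in turn, with all roots positive and distinct. At stage $t$, the $t$ polynomials $f_j/M_{t-1}$ with $j<t$ depend only on earlier choices. They are independent: for $j\ge1$, only the $j$th is non-zero at the roots of $m_j$. So we can choose $t$ new positive roots for $m_t$ such that evaluation at their negatives is injective on the span of these polynomials. As $M_{t-1}$ has no negative roots, (b) follows. Condition (a) holds by the choice of roots.

Both open conditions are therefore non-empty, and we fix a point satisfying both.

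*The $\varphi_j$ with $\ell<j<R$.* Choose these in increasing order of $j$. We require $\varphi_j(\beta)\ne0$, which gives (a). For each $\sigma_t$ of degree greater than $j$, we also require $\varphi_jM_j$ to lie outside the span of $f_0,\dots,f_{j-1}$ modulo $\sigma_t$. Since $M_j$ is coprime to $\sigma_t$, the image of $M_j\mathbb C[\xi]_{\le j}$ modulo $\sigma_t$ has dimension $j+1$. So the requirements exclude only finitely many proper subspaces of $\mathbb C[\xi]_{\le j}$, and they can all be met. This gives (b) for $t>\ell$, and completes the proof. ∎
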